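\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dopt}{\delta_{\mathrm{opt}}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Limits on the accuracy of minimum cut restoration of images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimum cut gives the exact maximum a posteriori (MAP) estimate of a
noisy Ising image. We ask how much more accurate another estimate can be
when the image and the noise follow the assumed model. Let the prior be
log-supermodular, for instance a ferromagnetic Ising model on any graph,
and let pixels be flipped independently with probability $(1-\mu)/2$. If
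the MAP estimate errs at an expected fraction $\delta$ of the pixels, then
every estimate errs at an expected fraction at least $\mu^2\delta^2/6$.
For constant $\delta$ the factor $\mu^2$ is best possible. For lattice
Ising priors with nonuniform weights it is best possible up to
$\ln\ln(1/\mu)$. For the homogeneous critical Ising prior on a large
square lattice and small $\mu$ we find the exact orders. The overlap of
the MAP estimate with the original has order $\mu^{2/7}$. The largest
possible overlap has order $\mu^{1/7}$, and a block median attains this
order.
\end{abstract}

\section{Introduction}

We prove a lower bound on the error of every method of image restoration
in terms of the error of the minimum cut method, and we give examples in
which that method is far from optimal.

Greig, Porteous and Seheult \cite{GPS} reduced MAP estimation of a binary
Ising image to a minimum cut. Zalesky \cite{Z} treated gray-scale images
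with the energies
$$U_1(x)=\la\sum_i|y_i-x_i|+\sum_{\{i,j\}}\be_{i,j}|x_i-x_j|,$$
$$U_2(x)=\sum_i\la_i(y_i-x_i)^2+\sum_{\{i,j\}}\be_{i,j}(x_i-x_j)^2,$$
with arbitrary weights $\be_{i,j}$. He also introduced a multiresolution
minimum cut algorithm (MNFC), which fixes pixels block by block. He
motivates exact minimization by the accuracy of MAP estimates, and he
illustrates it by a comparison with average and median filters. The
minimization is exact, so better optimization cannot add to this accuracy.
Our question is how much a different estimate can add.

The expected number of wrong pixels is minimized by the modes of the
posterior marginals \cite{MMP}. In experiments the MAP estimate often
smooths too much \cite{GPS,FN}. Related questions have been studied by the
methods of statistical physics, for the infinite-range model \cite{NW} and
for bond measurements in the critical model \cite{WDN}. Rigorous bounds on
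the Hamming error are known when the edges of a grid are observed
\cite{GRSY}. There are also bounds on the distance from approximate
minimizers to the MAP estimate \cite{LSV}. We know of no earlier
comparison of the MAP error with the optimal error that holds for all
ferromagnetic priors, and of no earlier determination of the critical
exponent of the MAP estimate. Throughout, the MAP estimate is computed with
the true parameters of the prior and the noise.

Section~\ref{s:low} contains the general bound. For log-supermodular
binary priors and flip probability $(1-\mu)/2$ it reads
$\dopt\ge\mu^2\delta^2/6$, where $\delta$ and $\dopt$ are the errors per
pixel of the MAP estimate and of the best estimate. Thus, at a fixed noise
level, the error of the minimum cut tends to zero along a sequence of such
priors whenever the error of any method does. A version holds for
gray-scale images with sub-Gaussian noise.

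Section~\ref{s:ex} shows that the MAP estimate can be almost as bad as a
coin toss while $\dopt=O(\mu^2)$. For lattice Ising priors with nonuniform
weights the same happens with $\dopt=O(\mu^2\ln\ln(1/\mu))$. At a fixed
noise level we show that $\delta/\dopt$ is unbounded over log-supermodular
priors, but we do not determine the best power of $\delta$.

Section~\ref{s:crit} treats the homogeneous model on a large square
lattice with small $\mu$, and derives the critical exponents $2/7$ and
$1/7$. Section~\ref{s:appl} applies the results to the MNFC.

\section{A lower bound for arbitrary estimates}\label{s:low}

\subsection{Preliminaries and notation}

Let $S$ be a set of $n$ pixels. An image is a vector
$x\in\{0,\ldots,L-1\}^S$, and $\wedge,\vee$ denote the coordinatewise
minimum and maximum. A distribution $P$ on images is
\emph{log-supermodular} if
$$P(x\wedge x')P(x\vee x')\ge P(x)P(x')\quad\text{for all }x,x'.$$
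The priors of $U_1$ and $U_2$ have this property for all $\be_{i,j}\ge0$.
For $L=2$ both become the \emph{Ising prior}
$P(x)\propto\exp(-\sum_{\{i,j\}}\be_{i,j}|x_i-x_j|)$.

The original image $X$ has a log-supermodular law $P$. Given $X$, the
observations $Y_i$ are independent, and the law of $Y_i$ depends on $X$
only through $X_i$. The likelihood is a product, so the posterior $\pi_y$
is also log-supermodular. The energy $U$ is $-\ln\pi_Y$ up to an additive
constant. The MAP estimate $x^*$ is a minimizer of $U$, with ties broken
arbitrarily. For an estimate $z=z(Y)$ put
$$\delta_i(z)=\E|z_i-X_i|,\qquad \delta(z)=\frac1n\sum_i\delta_i(z),
\qquad \dopt=\min_z\delta(z).$$
We impose one condition on the noise.

\medskip\noindent(N)\quad There are functions $t_i$ and numbers $\mu_i>0$
such that for all real $\theta$
$$\E\big[e^{\theta(t_i(Y_i)-X_i)}\mid X_i\big]\le e^{\theta^2/(8\mu_i^2)}.$$

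Additive Gaussian noise, which gives the data term of $U_2$, satisfies (N)
with $t_i(y)=y$ and $\mu_i^2=\la_i/2$. \emph{Bernoulli noise} flips each
pixel of a binary image with probability $p=(1-\mu)/2$, where $0<\mu<1$.
By Hoeffding's lemma it satisfies (N) with $t_i(y)=(y-p)/\mu$ and
$\mu_i=\mu$. In this case, with $\eta_i=2Y_i-1$,
\begin{equation}\label{e:U}
U(x)=-\ln P(x)-\la\sum_i\eta_ix_i+\mathrm{const},\qquad
\la=\ln\frac{1+\mu}{1-\mu},
\end{equation}
and $2\mu\le\la\le3\mu$ for $\mu\le1/2$.

We write $H$ for entropy and $\KL$ for relative entropy, both with natural
logarithms. If $f=-\ln\pi$ and $W$ is a random image in the support of
$\pi$, then
\begin{equation}\label{e:gibbs}
\E f(W)-H(W)=\KL(W\,\|\,\pi)\ge0.
\end{equation}

\subsection{The probability of the mode}

The next two proofs sort a few images coordinatewise and compare
entropies. The sorting is the one behind the four functions theorem
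\cite{AD} and its extension to more functions \cite{RS}. For an entropy
approach to that theorem see \cite{GRST}. A different bound on the
partition function of a log-supermodular model is studied in \cite{DK}.

\begin{prop}\label{p:mode}
Let $X$ have a log-supermodular law $\pi$, and let
$d=\min_z\E\sum_i|X_i-z_i|$, the minimum being over fixed images. Then
$\max_x\pi(x)\ge e^{-6d}$.
\end{prop}

\begin{proof}
Put $f=-\ln\pi$. Take independent copies $X^1,X^2,X^3$ of $X$ and sort
them in each coordinate, obtaining images $A\le M\le B$. The sorting can
be done by three replacements of a pair $x,x'$ by $x\wedge x',x\vee x'$.
Hence
$$\E f(A)+\E f(M)+\E f(B)\le3\E f(X)=H(X^1,X^2,X^3).$$
The right side is at most $H(A)+H(M)+H(B)+H(X^1,X^2,X^3\mid A,M,B)$.
Applying (\ref{e:gibbs}) to $A$ and $B$, we get
\begin{equation}\label{e:med}
\min f\le\E f(M)\le H(M)+H(X^1,X^2,X^3\mid A,M,B).
\end{equation}

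Encode an image by the bits $\mathbf 1(x_i\ge l)$, $1\le l<L$. Let
$q_{i,l}\le1/2$ be the probability of the less likely value of this bit of
$X$. Since $|x_i-z_i|$ is the number of bits of pixel $i$ in which $x$ and
$z$ differ, $\sum q_{i,l}\le d$. We bound both terms of (\ref{e:med}) bit
by bit, writing $q=q_{i,l}$.

The images $A,M,B$ tell how many of the three copies have the bit equal to
one. This determines the three bits, except on an event of probability
$3q(1-q)$ on which three possibilities remain. So the bit contributes at
most $3q\ln3$ to the conditional entropy.

The bit of $M$ takes the less likely value with probability
$t=3q^2-2q^3\le\min(3q^2,1/2)$. Its entropy is at most
$$t\ln(1/t)+t\le(2/e+1/\sqrt2)\sqrt t\le2.5\,q.$$
Since $3\ln3+2.5<6$, summation gives $\min f\le6d$.
\end{proof}

\subsection{The main inequality}

\begin{thm}\label{t:main}
Let the prior be log-supermodular and let the noise satisfy
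\textup{(N)}. Then every image-valued estimate $z$ satisfies
$$\sum_i\mu_i^2\,\delta_i(z)^2\le6n\,\dopt+\E\,[U(z)-U(x^*)].$$
\end{thm}

\begin{proof}
We may assume that the last expectation is finite. Put $W=X\wedge z(Y)$
and $V=X\vee z(Y)$.

First condition on $Y=y$ and write $f=-\ln\pi_y$. Now $z$ is a fixed
image, and $f(W)+f(V)\le f(X)+f(z)$. Also $X=W+V-z$, so
$H(W)+H(V)\ge H(X)=\E f(X)$. By (\ref{e:gibbs}),
$$\KL(W\,\|\,\pi_y)+\KL(V\,\|\,\pi_y)\le f(z)=\min f+U(z)-U(x^*).$$
Apply Proposition~\ref{p:mode} to $\pi_y$ and average over $y$. The mean
of $d$ is $n\dopt$. For the joint laws we obtain
\begin{equation}\label{e:kl}
\KL\big((W,Y)\,\|\,(X,Y)\big)+\KL\big((V,Y)\,\|\,(X,Y)\big)
\le6n\dopt+\E[U(z)-U(x^*)].
\end{equation}

Each of $W,V$ differs from $X$ in one direction only, so a linear
statistic detects the difference. Put $a_i=\E(X_i-W_i)$ and
$b_i=\E(V_i-X_i)$. Then $a_i+b_i=\delta_i(z)$. Let
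$$\varphi(x,y)=\sum_i\theta_i(t_i(y_i)-x_i).$$
Letting $\theta\to0$ in (N) shows that $\E t_i(Y_i)=\E X_i$. Therefore
$\E\varphi(W,Y)=\sum_i\theta_ia_i$. The variational inequality for
relative entropy and (N) give
$$\KL\big((W,Y)\,\|\,(X,Y)\big)\ge\E\varphi(W,Y)-\ln\E e^{\varphi(X,Y)}
\ge\sum_i\Big(\theta_ia_i-\frac{\theta_i^2}{8\mu_i^2}\Big).$$
For $\theta_i=4\mu_i^2a_i$ the right side is $2\sum\mu_i^2a_i^2$. In the
same way, with $\theta_i=-4\mu_i^2b_i$, the second term of (\ref{e:kl}) is
at least $2\sum\mu_i^2b_i^2$. It remains to use
$2a_i^2+2b_i^2\ge(a_i+b_i)^2$.
\end{proof}

Taking $z=x^*$ and using the Cauchy--Schwarz inequality, we get the
following bound.

\begin{cor}\label{c:main}
For a log-supermodular binary prior and Bernoulli noise,
$$\dopt\ge\frac{\mu^2}{6}\,\delta(x^*)^2.$$
\end{cor}

\section{Two models in which the MAP estimate fails}\label{s:ex}

In both models a few uncertain pixels carry entropy. The posterior
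marginals take this entropy into account and the MAP estimate does not.

\begin{thm}\label{t:ex}
Let the noise be Bernoulli. For every $\varepsilon>0$ there is $C$ such
that \textup{(i)} and \textup{(ii)} hold for all sufficiently small $\mu$.

\textup{(i)} Some log-supermodular binary prior has
$\delta(x^*)\ge1/2-\varepsilon$ and $\dopt\le C\mu^2$.

\textup{(ii)} Some Ising prior on a square lattice, with nonnegative
weights on nearest neighbors only, has $\delta(x^*)\ge1/2-\varepsilon$ and
$\dopt\le C\mu^2\ln\ln(1/\mu)$.

Moreover, for every fixed $\mu\in(0,1)$ the ratio $\delta(x^*)/\dopt$ is
unbounded over log-supermodular binary priors.
\end{thm}

\begin{proof}
In (i) and (ii) we use an integer $m$ such that $T=\mu^2m$ lies between
$8\ln(1/\mu)$ and $16\ln(1/\mu)$, and a large constant $a$. Suppose that
$X$ is constant on a set $A$ with $m/2\le|A|\le m$. By Hoeffding's
inequality the majority of $Y$ on $A$ recovers this constant, except with
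probability $e^{-T/4}\le\mu^2$. Also
\begin{equation}\label{e:field}
\E\,\la\Big|\sum_{i\in A}\eta_i\Big|\le3\mu(\mu m+\sqrt m)\le6T.
\end{equation}

(i) Let $S$ be the disjoint union of $A$ and $D$, where $|A|=m$ and
$|D|=K$. With probability $1-\alpha$ let $X=0$. With probability $\alpha$
let $X$ equal one on $A$ and consist of independent fair bits on $D$. The
nonzero images in the support form a lattice and are equally likely, and
$0$ is comparable with all of them. So the prior is log-supermodular.

Take $\alpha=1/2$ and $K=\lceil aT\rceil$. The majority vote gives
$\dopt\le\mu^2+K/m\le(a+2)\mu^2$. By (\ref{e:U}), $x^*\ne0$ implies
$\la|\sum_A\eta_i|\ge K(\ln2-\la)\ge K/2$. By (\ref{e:field}) this has
probability at most $12/a$. Hence $\delta(x^*)\ge(1/2-12/a)\,m/(m+K)$,
which is at least $1/2-\varepsilon$ for large $a$ and small $\mu$.

(ii) Fix a large $k$. Divide an $N\times N$ lattice into $k$ vertical
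strips of $m=N^2/k$ pixels, where the multiple $N$ of $k$ is chosen to put
$m$ in the required range. Let $K=\lceil akT\rceil$ and
$\ell=\lceil2\log_2K\rceil$. For small $\mu$ we have $K\ell\le N$.

In the rightmost column of every strip except the last, choose $K$
disjoint vertical segments of $\ell$ pixels. Let $A_j$ be the rest of the
$j$th strip. It is connected and has $(1-o(1))m$ pixels as $\mu\to0$.
Give weight $1$ to the edges along each segment, to the edge going left
from its top pixel, and to the edge going right from its bottom pixel.
Give weight $B$ to the edges inside each $A_j$, and weight $0$ to all
other edges. Thus $A_j$ and $A_{j+1}$ are joined by $K$ paths of $\ell+1$
unit edges.

First let $B=\infty$, so that $X$ is constant on each $A_j$. Majority
votes give
$$\dopt\le\mu^2+K\ell/m=O(\mu^2\ln\ln(1/\mu)).$$
Summing the prior over the segments shows that the events
$X_{A_j}\ne X_{A_{j+1}}$ are independent, with odds
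$$\Big(\frac{1-\tau^{\ell+1}}{1+\tau^{\ell+1}}\Big)^K,\qquad
\tau=\tanh\tfrac12<\tfrac12.$$
As $\mu\to0$ we have $K\tau^{\ell+1}\le1/K\to0$. So the law of the $k$
values $X_{A_j}$ tends to the uniform law.

An image that gives different values to two of the sets $A_j$ cuts edges
of total weight at least $K$. Its energy can be at most that of the zero
image only if
$$\sum_j\la\Big|\sum_{i\in A_j}\eta_i\Big|\ge K-\la kK\ell\ge K/2.$$
By (\ref{e:field}) this has probability at most $12/a$. Otherwise $x^*$
gives the same value to all the $A_j$, and it is wrong on all those of one
color. Among $k$ fair bits, the expected share of the rarer value is at
least $1/2-1/(2\sqrt k)$. Therefore
$$\delta(x^*)\ge\frac12-\frac1{2\sqrt k}-\frac{12}a-o(1).$$
For finite $B>\la N^2$ the minimizers of $U$ are the same as for
$B=\infty$, and the law of $(X,Y)$ converges as $B\to\infty$. So a large
finite $B$ gives (ii).

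Finally fix $\mu$. Use the prior of (i) with $m\to\infty$ and
$K=\lceil m^{3/4}\rceil$. Let $\Lambda(Y)$ be the log-likelihood ratio of
the event $X\ne0$ against $X=0$. Given $X\ne0$, it is a sum of $m+K$
independent bounded terms, with mean $\bar\Lambda$ and variance $O(m)$.
Put $\kappa=-\ln(1-p)$ and define $\alpha$ by
$$\ln\frac{1-\alpha}\alpha=\bar\Lambda-\frac{\kappa K}2.$$
The most likely nonzero image carries the share $e^{-\kappa K}$ of the
posterior probability of $X\ne0$. Hence $x^*=0$ whenever
$\Lambda<\bar\Lambda+\kappa K/2$. By Chebyshev's inequality,
$n\delta(x^*)\ge\alpha m/2$ for large $m$.

Now consider the estimate that returns the indicator of $A$ if
$\Lambda\ge\bar\Lambda-\kappa K/4$, and returns $0$ otherwise. Given
$X\ne0$, it returns $0$ with probability $O(m^{-1/2})$. Since
$\E[e^\Lambda\mid X=0]=1$, the probability that $X=0$ and the estimate is
nonzero is at most
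$(1-\alpha)e^{-\bar\Lambda+\kappa K/4}=\alpha e^{-\kappa K/4}$. Thus
$n\dopt=O(\alpha m^{3/4})$, and the ratio tends to infinity.
\end{proof}

\begin{rem}
For fixed $\mu$, Corollary~\ref{c:main} gives
$\delta(x^*)=O(\dopt^{1/2})$, and Theorem~\ref{t:ex} excludes $O(\dopt)$.
We leave open whether an exponent above $1/2$ is possible.
\end{rem}

\section{The homogeneous Ising model}\label{s:crit}

\subsection{Preliminaries and notation}

Let $S$ be the $N\times N$ lattice with free boundary, where $N$ is a power
of two. Every pair of nearest neighbors has weight $\be$, and the noise is
Bernoulli. The spins $\sigma_i=2X_i-1$ form the Ising model with coupling
$\be/2$, so the critical weight is $\be_c=\ln(1+\sqrt2)$. We measure
accuracy by the \emph{overlap} $Q(z)=1-2\delta(z)$. A coin toss has
overlap $0$, and the observed image has overlap $\mu$. Positive constants
$c,C$ may change from line to line and depend only on $\be$.

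We use the following known facts. Distances are in the maximum norm.

\begin{itemize}
\item[(a)] With nonnegative couplings and fields, the expectation of a
product of spins is nonnegative and increases with the couplings and the
fields. Under any boundary condition, its absolute value is at most its
value under the plus condition \cite{Gi}.
\item[(b)] In a ferromagnetic Ising model without a field, on any finite
graph, $\E\sigma_{i_1}\cdots\sigma_{i_{2m}}$ is at most the sum, over all
pairings of the $2m$ indices, of the products of the pair correlations
\cite{N}.
\item[(c)] At $\be_c$ the free pair correlations converge, as the domain
grows to the plane, to a limit that lies between two constant multiples of
$(1+|i-j|)^{-1/4}$. The mean spin at the center of a square of radius $r$
with plus boundary is at most $C(1+r)^{-1/8}$. For $\be<\be_c$ the pair
correlations decay exponentially. See \cite{MW,DHN,CHI}.
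\end{itemize}

For random functions $g,h$ on $S$ write
$$\langle g,h\rangle=\frac1n\sum_i\E g_ih_i,\qquad
\|g\|_1=\langle|g|,1\rangle,\qquad\|g\|_2^2=\langle g,g\rangle.$$
For a power of two $r\le N$, partition $S$ into squares of side $r$, and
let $g^{(r)}$ be obtained by averaging $g$ over each square. At $\be_c$,
\begin{equation}\label{e:block}
\|\sigma^{(r)}\|_2\le Cr^{-1/8},\qquad\text{and}\qquad
\|\sigma^{(r)}\|_1\ge cr^{-1/8}\ \text{ if }N\ge N_0(r).
\end{equation}
The first bound follows by summing the pair correlations, using (a) and
(c). For the second, let $M$ be the mean spin of a square far from the
boundary. Then $\E M^2\ge cr^{-1/4}$ by (a) and (c), and
$\E M^4\le3(\E M^2)^2$ by (b). H\"older's inequality gives
$\E|M|\ge(\E M^2/3)^{1/2}$.

Write $\eta=\mu\sigma+\zeta$. Given $\sigma$, the $\zeta_i$ are independent
and centered, and each lies in an interval of length two. Hence
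\begin{equation}\label{e:noise}
\|\zeta^{(r)}\|_1\le1/r,\qquad
\mathbb P\big(|\zeta^{(r)}_i|>t/r\big)\le2e^{-t^2/2}.
\end{equation}
For a random $s\in\{-1,1\}^S$, let $\rho(s)$ be the expected number of
edges with unequal ends, divided by $n$. If $s=2z-1$, then
$Q(z)=\langle\sigma,s\rangle$. By (\ref{e:U}), $s=2x^*-1$ maximizes
$$F(s)=\frac\la2\langle\mu\sigma+\zeta,s\rangle-\be\rho(s)$$
over all random $s$, including those that depend on $\sigma$.

\subsection{Accuracy of the MAP estimate}

The next estimate is a simple form of the coarse graining used for the
random field Ising model \cite{FFS}. For independent Gaussian fields the
sharp power of the logarithm is $3/4$ \cite{DW}, but we do not need it.

\begin{prop}\label{p:scales}
Let $s\in\{-1,1\}^S$ be random, with any dependence on $(X,Y)$, and put
$\rho=\rho(s)$. Let $R$ be a power of two with $2\le R\le N$. Then
\begin{equation}\label{e:z}
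|\langle\zeta,s\rangle|\le C\big(\rho\ln^{3/2}R+1/R\big).
\end{equation}
If $\be=\be_c$, then also
\begin{equation}\label{e:s}
|\langle\sigma,s-s^{(R)}\rangle|\le CR^{3/8}\sqrt\rho.
\end{equation}
\end{prop}

\begin{proof}
Let $i,j$ lie in one square of side $r$. Then $|s_i-s_j|$ is at most twice
the number of edges with unequal ends in the row of $i$ and the column of
$j$ of this square. Averaging over $i$ and $j$ gives
$\|s-s^{(r)}\|_1\le2r\rho$. So $d_r=s^{(r)}-s^{(2r)}$ satisfies
$$|d_r|\le2,\qquad\|d_r\|_1\le6r\rho,\qquad\|d_r\|_2^2\le12r\rho.$$
For every $g$,
$$\langle g,s-s^{(R)}\rangle=\sum_{r=1,2,4,\ldots,R/2}
\langle g^{(r)},d_r\rangle.$$
For $g=\sigma$, the terms are at most $Cr^{3/8}\sqrt\rho$ in absolute
value, by (\ref{e:block}). This proves (\ref{e:s}).

For $g=\zeta$ take $t=\sqrt{2\ln R}\ge1$. By (\ref{e:noise}),
$$|\langle\zeta^{(r)},d_r\rangle|\le\frac tr\|d_r\|_1
+2\big\|(|\zeta^{(r)}|-t/r)_+\big\|_1\le6t\rho+\frac4{rR}.$$
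Sum over $r$ and add $|\langle\zeta,s^{(R)}\rangle|\le1/R$ to get
(\ref{e:z}).
\end{proof}

\begin{thm}\label{t:map}
Fix $0<\be\le\be_c$. For all sufficiently small $\mu$ and all powers of
two $N\ge N_0(\be,\mu)$,
\begin{align*}
c\mu^{2/7}\le Q(x^*)&\le C\mu^{2/7}&&\text{if }\be=\be_c,\\
Q(x^*)&\le C\exp(-c\mu^{-2/3})&&\text{if }\be<\be_c.
\end{align*}
\end{thm}

\begin{proof}
Put $s=2x^*-1$, $\rho=\rho(s)$ and $Q=\langle\sigma,s\rangle$.

Let $\be=\be_c$. We compare $s$ with $s'=\operatorname{sign}\sigma^{(R)}$,
where $\operatorname{sign}0=1$. We have $\langle\zeta,s'\rangle=0$ and
$\rho(s')\le2/R$. So (\ref{e:block}) gives a constant $c_0>0$ with
$$F(s)\ge F(s')\ge c_0\mu^2R^{-1/8}-2\be/R.$$
Let $R$ be the least power of two with $c_0\mu^2R^{7/8}\ge2\be+1$. Then $R$
has order $\mu^{-16/7}$, and $F(s)\ge1/R$. Since $\mu\ln^{3/2}R\to0$ as
$\mu\to0$, (\ref{e:z}) gives
$$\frac\la2|\langle\zeta,s\rangle|\le\frac{\be\rho}2+\frac1{2R}$$
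for small $\mu$. Combining the last two bounds and using $\la\le3\mu$, we
obtain
\begin{equation}\label{e:bal}
1+\be R\rho\le3\mu^2RQ.
\end{equation}
In particular $Q\ge1/(3\mu^2R)\ge c\mu^{2/7}$.

On the other hand, (\ref{e:block}) and (\ref{e:s}) give
$Q\le CR^{-1/8}(1+\sqrt{R\rho})$. Substituting this in (\ref{e:bal}) yields
$1+\be R\rho\le C(1+\sqrt{R\rho})$. Hence $R\rho\le C$, and
$Q\le CR^{-1/8}\le C\mu^{2/7}$.

Now let $\be<\be_c$. By (a) and (c), $r\sigma^{(r)}_i$ has bounded
variance. It is symmetric, and by (b) its even moments are at most those
of a Gaussian variable with the same variance. So $c\sigma$ satisfies
(\ref{e:noise}) for a small constant $c$, and the proof of (\ref{e:z})
applies to $\sigma$ as well. A constant image has $F=0$. Therefore
$$\be\rho\le C\mu(\rho\ln^{3/2}R+1/R),\qquad
Q\le C(\rho\ln^{3/2}R+1/R).$$
Take the largest power of two $R$ with $C\mu\ln^{3/2}R\le\be/2$. Then
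$\rho\le C\mu/R$, and $Q\le C/R\le C\exp(-c\mu^{-2/3})$.
\end{proof}

Thus for $0<\be<\be_c$ and small $\mu$, exact restoration is less accurate
than leaving the observed image as it is.

\subsection{Accuracy of the best estimate}

The \emph{block median} of side $r$ gives each square of side $r$ the
majority value of $Y$ on it. For the upper bound below we use the
polynomial expansion of Caravenna, Sun and Zygouras \cite{CSZ}. The length
$\mu^{-8/7}$ appears in their work on the critical model in an independent
random field.

\begin{thm}\label{t:opt}
Let $\be=\be_c$, let $\mu$ be sufficiently small, and let $N\ge N_0(\mu)$
be a power of two. Every estimate has overlap at most $C\mu^{1/7}$. A block
median with side of order $\mu^{-8/7}$ has overlap at least $c\mu^{1/7}$.
\end{thm}

\begin{proof}
The block median corresponds to $s=\operatorname{sign}\eta^{(r)}$. We have
$$\mu\sigma^{(r)}s=|\eta^{(r)}|-\zeta^{(r)}s
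\ge\mu|\sigma^{(r)}|-2|\zeta^{(r)}|.$$
By (\ref{e:block}) and (\ref{e:noise}), its overlap is at least
$c_1r^{-1/8}-2/(\mu r)$ for a constant $c_1>0$. The least power of two $r$
with $c_1\mu r^{7/8}\ge4$ gives the lower bound.

For the upper bound, let $r$ be a positive integer to be chosen. Fix a
pixel $o$ at distance more than $r$ from the boundary, and let $E$ be the
square of radius $r$ around it. Reveal to the estimator all true spins
$\tau$ outside $E$. This can only help, and the observations outside $E$
then give no further information. The likelihood of $\eta_E=h$ is
$2^{-|E|}\prod_{i\in E}(1+\mu\sigma_ih_i)$. So the best overlap at $o$,
given $\tau$, is
$$Q_o=2^{-|E|}\sum_{h\in\{-1,1\}^E}
\Big|\E_\tau\Big[\sigma_o\prod_{i\in E}(1+\mu\sigma_ih_i)\Big]\Big|.$$
Write $\sigma_A=\prod_{i\in A}\sigma_i$. The Cauchy--Schwarz inequality,
Parseval's identity and (a) give
\begin{equation}\label{e:chaos}
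Q_o^2\le\sum_{A\subseteq E}\mu^{2|A|}\big(\E_+\sigma_o\sigma_A\big)^2,
\end{equation}
where $\E_+$ refers to the plus boundary condition.

Merge the outside of $E$ into one vertex $g$ with a free spin, and let $G$
be the pair correlation of the resulting model, which has no field. Then
$G(i,j)=\E_+\sigma_i\sigma_j$ and $G(i,g)=\E_+\sigma_i$. Let $D_i\ge1$ be
the distance from $i$ to the outside of $E$. We claim that
\begin{equation}\label{e:G}
G(i,g)^2\le CD_i^{-1/4},\qquad
G(i,j)^2\le C\big(D_i^{-1/2}+D_j^{-1/2}+(1+|i-j|)^{-1/2}\big).
\end{equation}
The first bound follows from (a) and (c). The second is trivial for
$|i-j|\le1$. Otherwise take the squares around $v=i,j$ of radii
$\min(D_v,\lfloor|i-j|/2\rfloor)-1$, and fix all spins outside them to
plus. By (a) this increases the correlation, and the two squares become
independent. Now apply (c) in each square and use $2uv\le u^2+v^2$.

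Consider the terms of (\ref{e:chaos}) with $|A|=k$. Let $i_1,\ldots,i_k$ be
independent uniform pixels of $E$. Apply (b) to the list
$o,i_1,\ldots,i_k$, with $g$ appended if $k$ is even. The list has length
$2m\le k+2$. By (\ref{e:G}) and $D_o=r+1$, the mean of $G^2$ is at most
$Cr^{-1/4}$ for a pair containing $g$, and at most $Cr^{-1/2}$ for any
other pair. Different pairs of one pairing are independent. So the product
belonging to one pairing has mean square at most $(Cr^{-1/4})^{k+1}$.

There are $(2m-1)!!$ pairings, and $((2m-1)!!)^2\le(k+2)!$. By the
triangle inequality in $L^2$,
$$\sum_{|A|=k}\big(\E_+\sigma_o\sigma_A\big)^2
\le\frac{|E|^k}{k!}\,(k+2)!\,(Cr^{-1/4})^{k+1}.$$
Consequently
$$Q_o^2\le Cr^{-1/4}\sum_{k\ge0}(k+1)(k+2)\big(C\mu^2r^{7/4}\big)^k.$$
Take the largest $r$ with $C\mu^2r^{7/4}\le1/2$. Then
$Q_o\le Cr^{-1/8}\le C\mu^{1/7}$ for every $\tau$. The pixels near the
boundary form a fraction $O(r/N)$, which is negligible for large $N$.
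\end{proof}

\section{Applications}\label{s:appl}

Let the prior be an Ising prior and the noise Bernoulli. The first level
of the MNFC \cite{Z} partitions $S$ into blocks. It minimizes $U$ on each
block twice, once with all outside pixels equal to $0$ and once with all
equal to $1$. Let $x^0$ and $x^1$ be the two images assembled from these
solutions. Pixel $i$ is \emph{fixed} if $x^0_i=1$ or $x^1_i=0$.

The experiment in \cite{Z} shows few pixels left after this level. The
next result proves that this happens on any graph, provided that some
method restores the image well and the blocks have light boundaries.

\begin{cor}
Let the partition be chosen independently of the image, and let $b$ be
the total weight of the edges between different blocks. The expected
fraction of pixels not fixed at the first level is at most
$$\frac2\mu\sqrt{6\dopt+2b/n}.$$
\end{cor}

\begin{proof}
Let $U^0$ be obtained from $U$ by replacing $|x_i-x_j|$ with $x_i+x_j$ on
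all edges between blocks. Then $x^0$ minimizes $U^0$, and
$U\le U^0\le U+2b$. Hence $U(x^0)\le U(x^*)+2b$. Theorem~\ref{t:main}
gives $\mu^2\delta(x^0)^2\le6\dopt+2b/n$, and the same holds for $x^1$. At
a pixel that is not fixed, one of $x^0,x^1$ differs from $X$.
\end{proof}

For the critical model with small $\mu$, the blocks have to be large.

\begin{prop}
In the model of Section~\ref{s:crit}, let $\be=\be_c$ and let $\mu$ be
sufficiently small. Let the blocks be the squares of side $r$, where $r$
is a power of two and $2\le r<N$. The expected fraction of pixels fixed at
the first level is at most $C(\mu+\mu^4r^{7/4})$.
\end{prop}

\begin{proof}
We may assume $r\le\mu^{-3}$, since otherwise the bound is trivial. Sum
$|x^0_i-x^0_j|$ over the edges inside blocks and $x^0_i+x^0_j$ over the
edges between blocks. Let $u$ be $r/n$ times the expectation of this sum.
Then $\rho(2x^0-1)\le u/r$. Every row of a block that contains a one
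contributes at least $1$ to the sum, so $\|x^0\|_1\le u$.

From $U^0(x^0)\le U^0(0)$ we get
$\be u\le\la r\langle\mu\sigma+\zeta,x^0\rangle$. By (\ref{e:s}) and
(\ref{e:block}), $\langle\sigma,x^0\rangle\le Cr^{-1/8}\sqrt u$. Together
with (\ref{e:z}) and $\E\zeta_i=0$, this gives
$$\be u\le C\mu^2r^{7/8}\sqrt u+C\mu\big(u\ln^{3/2}r+1\big).$$
For small $\mu$ it follows that $u\le C(\mu+\mu^4r^{7/4})$. The pixels with
$x^1_i=0$ are counted in the same way.
\end{proof}

So in this model the first level of the MNFC fixes a constant fraction of
the pixels only if the side of the blocks has order at least
$\mu^{-16/7}$. Up to a constant, this is the square of the side at which
the block median already has overlap of the optimal order.

\end{document}
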